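# COUNTING OSCILLATORY SOURCES THAT SHARE A POLE: HANKEL RANK AND ONE-CHANNEL IDENTIFIABILITY OF NOISE-DRIVEN NETWORKS OF STUART–LANDAU TYPE

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

The rank of a block-Hankel matrix counts the distinct poles of a recording. It does not count the physical sources, which may share a pole, drive one another, or reach no sensor directly.

We show that the sources can be counted when they are nonlinear and driven by noise. We consider stationary networks of planar polynomial oscillators with leading terms of Stuart–Landau form and a common degree, independent isotropic driving noise, and linear sensors. Either every source has a non-zero loading and the interactions are arbitrary polynomials of lower degree, or the coupling is linear and every source lies upstream of a sensor.

For every such network of $r$ sources, a Hankel matrix built from the moments of the signal and indexed by words of length at most $\ell$ has rank of exact order $\ell^{2r}$. Within this class the law of the recording also determines the dynamics, the couplings and the loadings, up to relabelling and rigid motions of the source planes. A single channel is allowed, no genericity is assumed, and the sensor noise may contain a Gaussian background of unknown spectrum.

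On a compact family of networks, finitely many cumulants of a sufficiently finely sampled record give a consistent count, provided the background correlations decay. In the worst case, telling $r$ sources from $r-1$ needs cumulants of order at least $2r$ and at least a constant times $\sigma^{4r}$ samples at sensor noise level $\sigma$.

**Keywords** Number of oscillatory sources · Hankel rank · Intrinsic dimension · Stuart–Landau network · Spatial loadings · Hidden nodes · Identifiability

## 1 Introduction

Bernadotte and Menshikov [1] ask how many oscillatory sources lie behind a linear mixture. They distinguish the Hankel dimension, the number of modes and the number of physical sources, and prove guarantees for the first two. The third is out of reach in their model, because sinusoids with a common pole add up to one sinusoid. They also note that the loadings of three or more such sources cannot be recovered from their common mode without further structure. This case matters in practice, since several neural populations may produce the same rhythm.

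We show that the dynamics of the sources can supply that structure. A physical oscillator fluctuates, and its amplitude saturates. Adding these two features to a mode with exponent $\lambda+i\omega$ gives the noisy Stuart–Landau equation, and linearly coupled networks of such equations are a standard model of brain activity [2]. Either feature alone leaves the sources uncountable. Together they make the whole network identifiable.

The results concern the *visible* networks of Section 2.1. Their sources are planar and polynomial, with leading term $-g|z|^{d-1}z$ and independent isotropic noise. Either all sources reach the sensors directly, or the coupling is linear and all reach them through a chain of links.

1. The number $r$ of sources is half the growth exponent of the rank of a Hankel matrix of moments (Theorem 1). No polynomial diffusion with fewer than $2r$ state variables and polynomial outputs produces the same signal (Corollary 1).
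2. Two visible networks with the same cumulants of order three and higher are equivalent (Theorem 2). This holds at every parameter value, including identical sources with equal loadings, and for any number $m\ge1$ of channels.
3. On a compact family, one finite window and one finite cumulant order suffice at every sufficiently small sampling step. They give a consistent count without a threshold (Theorem 3).
4. The cumulant order must be at least $2r$ in general, and the record length at least of order $\sigma^{4r}$ (Proposition 3).

### 1.1 Relation to earlier work

Takens' theorem [3] reconstructs a generic deterministic system from a scalar observable. Its extension to random forcing [4] gives embeddings that depend on the forcing sequence; see [5] for a recent stochastic approach to delay reconstruction. Identical sources with equal loadings are a non-generic case, and the recording then cannot determine their state. We identify the equations without recovering the state.

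Linear independent component analysis allows more sources than sensors if the sources are independent and non-Gaussian and their loadings are not collinear [6]. Its single-channel form needs essentially disjoint spectra [7], and the nonlinear theory of [8] needs independent sources and invertible mixing. Haehne et al. [9] read the size of a network from the rank of a matrix of many transients. The methods of [10, 11] reconstruct couplings from recordings of the individual oscillators. The closest exact results we know are those of Browning et al. [12], who use moment equations to study identifiability of partially observed linear diffusions and of some nonlinear ones in dimension two. Here the dimension is unknown and arbitrary, the sources interact, and the dynamics need not be reversible.

Several tools come from elsewhere. Hankel matrices indexed by words go back to Fliess [13], whose link to automata is recalled in [1]. Measuring dimension by growth is the idea of Gelfand and Kirillov [14], and fields of observables appear in deterministic realization theory [15]. Commutators of a generator with a sensor, and the operators $D_v$ and $\Omega$ below, come from the estimation algebras of nonlinear filtering [16, 17]. Polynomial algebras closed under products of gradients are studied in [18]. Our main new step, Proposition 1, shows that these commutators expose every source present in a linear mixture, with no exceptional parameters.

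## 2 Oscillatory source model

### 2.1 Latent sources

Fix an odd integer $d\ge3$. Source $k$ has a state $z_k$ in a plane $E_k=\mathbb R^2\cong\mathbb C$, and $z=(z_1,\dots,z_r)$ solves

$$dz_k=b_k(z)\,dt+dB_k,\qquad b_k(z)=P_k(z)-g_k|z_k|^{d-1}z_k,\qquad \gamma_k:=\operatorname{Re}g_k>0. \tag{1}$$

The $B_k$ are independent standard planar Brownian motions, $g_k\in\mathbb C$, and $P_k:\mathbb R^{2r}\to\mathbb R^2$ is any real polynomial of degree less than $d$. Unequal noise intensities are absorbed by rescaling the $z_k$.

The Stuart–Landau network is the case $d=3$ with $P_k=(\lambda_k+i\omega_k)z_k+\sum_{l\ne k}A_{kl}z_l$. Any polynomial vector field on $\mathbb R^{2r}$ takes the form (1) after an arbitrarily small saturating term of high enough degree is added.

Since $\langle b,z\rangle\le C-c|z|^{d+1}$, every $e^{a|z|^2}$ with $a>0$ is a Lyapunov function. The process is therefore non-explosive and recurrent, and its unique stationary law $\pi$ has a positive density and integrates all these functions [22]. We take $z$ stationary. The recording is

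$$X_j(t)=F_j(z(t))+\eta_j(t)+\zeta_j(t),\qquad F_j(z)=c_j+\sum_{k=1}^r\langle a_{jk},z_k\rangle,\qquad j=1,\dots,m. \tag{2}$$

The background $\eta$ is stationary Gaussian, with any temporal and spatial covariance. The vectors $\zeta(t)$ are independent at distinct times and identically distributed with finite variance. The processes $z,\eta,\zeta$ are independent. The *loading* of source $k$ is $a_k=(a_{jk})_j$.

A network is *visible* if it belongs to one of two classes.

**(A)** Every loading $a_k$ is non-zero.

**(B)** The coupling is linear: $P_k=p_k(z_k)+\sum_{l\ne k}A_{kl}z_l$ with real $2\times2$ matrices $A_{kl}$. Moreover, from every source a possibly empty chain of links leads to a source with non-zero loading, where $l\to k$ is a link if $A_{kl}\ne0$.

For linear coupling the chain condition loses nothing. Sources that violate it can be deleted without changing the recording.

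Two networks are *equivalent* if a relabelling of the sources and an affine isometry of each plane carry one drift to the other, and one $F$ to the other up to a constant. These maps preserve both classes.

### 2.2 Removing the sensor noise

The *higher cumulants* of a recording are the joint cumulants of $X_{j_1}(t_1),\dots,X_{j_n}(t_n)$ with $n\ge3$ and $t_1<\dots<t_n$.

**Lemma 1 (Noise removal)** *The higher cumulants do not depend on $\eta$ and $\zeta$. If they agree for two networks, then after a change of the offsets $c_j$ all joint moments of the two signals $F(z(t))$ agree.*

*Proof.* Cumulants add over independent terms, and the higher cumulants of $\eta$ and $\zeta$ vanish. By continuity, equality for the signals extends to coinciding times.

Take a finite vector of signal samples in each network. Their logarithmic moment generating functions are real-analytic everywhere, so they differ by a polynomial of degree at most two. Both are $o(|u|^2)$ at infinity: from above because $\pi$ integrates every $e^{a|z|^2}$, and from below by Jensen's inequality. Hence the quadratic part vanishes. The linear part is the difference of the means, which is constant in time. □

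### 2.3 The Hankel matrix of moments

Let $\mathcal L=\frac12\Delta+b\cdot\nabla$ be the generator. A word $w$ in the letters $0,1,\dots,m$ denotes the operator obtained by reading $0$ as $\mathcal L$ and $j\ge1$ as multiplication by $F_j$. Put

$$\varphi(w)=\int (w1)\,d\pi,\qquad \mathcal H_\ell=\big[\varphi(vw)\big]_{|v|,|w|\le\ell}. \tag{3}$$

Every word has the form $f_0\mathcal Lf_1\cdots\mathcal Lf_n$, where the $f_i$ are monomials in $F$, possibly equal to $1$. By Itô's formula,

$$\varphi(w)=\partial^+_{\tau_1}\cdots\partial^+_{\tau_n}\,\mathbb E\big[f_0(z(0))\,f_1(z(\tau_1))\cdots f_n(z(\tau_1+\dots+\tau_n))\big],$$

with right derivatives taken at zero, starting with $\tau_n$. So $\varphi$ is determined by the moments of the signal. Changing the offsets does not change the span of the words of length at most $\ell$. By Lemma 1, $\operatorname{rank}\mathcal H_\ell$ is therefore determined by the law of the noisy recording.

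## 3 Virtual channels

Some combinations of words are multiplication operators, and these act as additional sensors. For example, take one Stuart–Landau source $z=x+iy$ with real $g$, and $F=x$. The fourfold commutator of $[\mathcal L,x]$ with $\mathcal L$ is multiplication by $-36g^2(5x^2+y^2)$ plus a constant, so the unobserved coordinate has appeared. This section shows that every source can be exposed in a similar way.

For a vector field $v$ put

$$D_v=v\cdot\nabla+\langle b,v\rangle,\qquad V=\tfrac12\big(|b|^2+\operatorname{div}b\big),\qquad \Gamma(u,f)=\langle\nabla u,\nabla f\rangle,$$

and let $\Omega$ be the exterior derivative of the one-form $\langle b,dz\rangle$. With $e$ running over an orthonormal basis,

$$\mathcal L=\tfrac12\sum_eD_e^2-V,\qquad [\mathcal L,u]=D_{\nabla u}+\tfrac12\Delta u,\qquad [[\mathcal L,u],f]=\Gamma(u,f). \tag{4}$$

For commuting vector fields, $[D_v,D_{v'}]=\Omega(v,v')$.

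### 3.1 The field of virtual channels

**Convention.** Throughout Section 3 we fix two networks with the same $\varphi$. They may coincide, and their sizes are not assumed equal. Every word is evaluated in both at once. A function, an operator or a set of sources thus means a pair, with one member for each network. Each formula holds in both networks, with their own parameters.

Let $\mathcal D$ be the real span of the words. Let $\mathcal A$ consist of the elements of $\mathcal D$ that are multiplications by polynomials in both networks. For $u\in\mathcal A$, the number $\int u^2d\pi=\varphi(u^2)$ is the same in both. Hence

$$u\text{ vanishes identically in one network if and only if it does in the other.} \tag{5}$$

So $\mathcal A$ is an integral domain. Its field of fractions $\mathbb K$ consists of pairs of rational functions and also satisfies (5). We call its elements *virtual channels*. Let $\mathcal R$ be the algebra generated by $\mathcal D$ and $\mathbb K$.

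**Lemma 2 (Closure)** *Every multiplication operator in $\mathcal R$ belongs to $\mathbb K$. In particular, $\mathbb K$ is closed under $\Gamma$.*

*Proof.* Let $w\in\mathcal D$ have order at most $n$, and let $0\ne u\in\mathcal A$. The $(n+1)$-fold commutator of $u$ with $w$ vanishes. Expanding it gives $u^{n+1}w=w'u$ with $w'\in\mathcal D$, that is, $wu^{-1}=u^{-n-1}w'$. Every element of $\mathcal R$ therefore has the form $u^{-1}w$. If it is a multiplication operator, then $w\in\mathcal A$. The second claim follows from (4). □

For a set $S$ of sources write $E_S=\bigoplus_{k\in S}E_k$ and $z=(z_S,z_\perp)$. Call $S$ *resolved* if the following hold.

- For some choice of origin in $E_S$, the function $|z_S|^2$ is a virtual channel.
- In each network, the gradients of the virtual channels that depend only on $z_S$ span $E_S$ at some point.

The empty set is resolved.

**Lemma 3 (Calculus on a resolved set)** *Let $S$ be resolved. Then $S$ has the same size in both networks, $\mathbb K$ is closed under the Laplacian $\Delta_S$ of $E_S$, and $\mathcal R$ contains*

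$$\mathcal L_\perp=\tfrac12\Delta_\perp+b_\perp\cdot\nabla_\perp-\tfrac12\big(|b_S|^2+\operatorname{div}_Sb_S\big).$$

*There are virtual channels $u_1,\dots,u_{2|S|}$ that are local coordinates at generic points of $E_S$ in both networks, and whose coordinate fields satisfy $\Omega(\partial_i,\partial_j)\in\mathbb K$.*

*Proof.* In the network where $E_S$ is larger, choose virtual channels $u_i(z_S)$ whose gradients form a basis at some point. Put $G_{ij}=\Gamma(u_i,u_j)$. By (5), $\det G$ is non-zero in the other network too. So the dimensions agree and the $u_i$ are coordinates in both.

The fields $\partial_i=\sum_j(G^{-1})_{ij}\nabla u_j$ preserve $\mathbb K$ by Lemma 2. Hence so does

$$\Delta_S=\sum_{i,j}\big(\partial_i-\tfrac12(\partial_i\log\det G)\big)\,G_{ij}\,\partial_j .$$

By (4), $D_{\nabla u_j}\in\mathcal R$, and therefore $D_{\partial_i}\in\mathcal R$. Replacing the operators $\partial_i,\partial_j$ by $D_{\partial_i},D_{\partial_j}$ in the display gives $\sum_eD_e^2$ over an orthonormal basis of $E_S$. Subtracting half of this from $\mathcal L$ gives $\mathcal L_\perp$. Finally, $\Omega(\partial_i,\partial_j)=[D_{\partial_i},D_{\partial_j}]$. □

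### 3.2 Amplitudes and inputs

**Lemma 4 (Radial expansion)** *If $|z_S|^2\in\mathbb K$, then*

$$W_S:=\sum_{k\in S}\gamma_k^2|z_k|^{2d}\in\mathbb K .$$

*If in addition both networks have linear coupling, then $\mathbb K$ contains a polynomial of the form*

$$f(z_S)+\sum_{k\in S,\ l\notin S}\big\langle g_k|z_k|^{d-1}z_k,\ A_{kl}z_l\big\rangle. \tag{6}$$

*Proof.* Put $\psi=\int_0^1\langle z_S,b_S(sz_S,z_\perp)\rangle\,ds$. Then $z_S\cdot\nabla\psi=\langle z_S,b_S\rangle$, so

$$\mathcal E:=\tfrac12[\mathcal L,|z_S|^2]=e^{-\psi}\,(z_S\cdot\nabla+|S|)\,e^{\psi}.$$

Also

$$e^{\psi}\mathcal Le^{-\psi}=\tfrac12\Delta+(b-\nabla\psi)\cdot\nabla+\Big(\tfrac12|\nabla\psi|^2-\langle b,\nabla\psi\rangle-\tfrac12\Delta\psi\Big). \tag{7}$$

Split (7) by degree in $z_S$, counting each derivative in $z_S$ as $-1$. Commutation with $z_S\cdot\nabla$ multiplies each component by its degree. Each component, conjugated back, is therefore obtained by applying to $\mathcal L$ a polynomial in $[\mathcal E,\cdot\,]$. The same polynomial works in both networks, so the result lies in $\mathcal R$.

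We have $\psi=-\sum_{k\in S}\gamma_k|z_k|^{d+1}/(d+1)$ plus a polynomial of degree at most $d$. So the terms of (7) that contain derivatives have degree at most $d-1$ in $z_S$. The components of degree at least $d$ are thus functions, and they lie in $\mathbb K$. The component of degree $2d$ is $-\frac12W_S$.

For linear coupling write $b_S=b^0(z_S)+Az_\perp$. Then $\psi=\psi_0(z_S)+\langle z_S,Az_\perp\rangle$. Up to a function of $z_S$, the last bracket of (7) equals

$$-\tfrac12|Az_\perp|^2-\langle b^0(z_S),Az_\perp\rangle-\langle b_\perp,A^\top z_S\rangle .$$

The first and third terms have degree at most two in $z_S$. The component of degree $d$ is therefore (6). □

### 3.3 One plane

Give positions weight $1$, and derivatives or their symbols $\xi$ weight $d$. Suppose two operators with polynomial coefficients have weights at most $n$ and $n'$. Their commutator has weight at most $n+n'-d-1$. Its symbol of that weight is the Poisson bracket

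$$\{f,f'\}=\partial_\xi f\cdot\partial_zf'-\partial_zf\cdot\partial_\xi f'$$

of their symbols of weights $n$ and $n'$. Since $d\ge3$, *an operator of weight at most two is multiplication by a polynomial of degree at most two*.

**Lemma 5 (A non-degenerate quadratic form)** *On one plane, let $b=-g|z|^{d-1}z$ with $g\ne0$, and let $h=\frac12|\xi|^2+\langle b,\xi\rangle$. The Lie algebra $\mathfrak g$ generated under the Poisson bracket by $h$ and any non-zero linear form in $z$ contains a non-degenerate quadratic form in $z$.*

*Proof.* By rotation and scaling we may take the form to be $x$, where $z=x+iy$. Put $p=\xi_x+b_x$ and $p'=\xi_y+b_y$. Then $p=\{h,x\}\in\mathfrak g$, and

$$h=\tfrac12(p^2+p'^2)-\tfrac12|g|^2|z|^{2d},\qquad \{p,p'\}=-\nu d\,|z|^{d-1},\qquad \nu=\tfrac{d+1}{d}\operatorname{Im}g .$$

Let

$$M=-\nu d\int_0^x(s^2+y^2)^{(d-1)/2}ds=-\nu\Big(x^d+\tfrac{d(d-1)}{2(d-2)}\,x^{d-2}y^2+\cdots\Big),\qquad q=p'-M.$$

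Then $\{p,q\}=0$, so $(x,y,p,q)$ are canonical coordinates. In them

$$h=\tfrac12p^2+\tfrac12q^2+qM+\Psi,\qquad \Psi=\tfrac12M^2-\tfrac12|g|^2|z|^{2d}.$$

Bracketing with $p$ differentiates in $x$. Since $2d-2>d$, the algebra $\mathfrak g$ contains

$$\partial_x^{2d-2}\Psi=C_0\big(\nu^2-|g|^2\big)x^2+C_1\Big(\tfrac{d-1}{d-2}\nu^2-|g|^2\Big)y^2,$$

where $C_0,C_1>0$ depend only on $d$. The two coefficients cannot both vanish. If neither does, we are done.

Suppose the coefficient of $y^2$ vanishes. Then $\nu\ne0$, and $\mathfrak g$ contains $x^2$ and $xp=\frac12\{h,x^2\}$. Bracketing with $xp$ measures the degree in $x$, with $p$ counted as $-1$. So $\mathfrak g$ contains every component of $h$ for this degree. As $\Psi$ is even in $x$ and $d$ is odd, the components of degree $d$ and $0$ are

$$-\nu x^dq\qquad\text{and}\qquad \tfrac12q^2-\tfrac12|g|^2y^{2d}.$$

Bracketing the first $d$ times with $p$ gives $q\in\mathfrak g$. Bracketing the second $2d-2$ times with $q$ gives $y^2\in\mathfrak g$.

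Suppose instead that the coefficient of $x^2$ vanishes, so that $y^2\in\mathfrak g$. Exchange the roles of $x$ and $y$ in the choice of canonical coordinates, and let $q'$ be the new momentum conjugate to $x$. The component of $h$ of degree zero in $y$ is $h_0=\frac12q'^2-\frac12|g|^2x^{2d}$, and it lies in $\mathfrak g$. Then $q'=\{h_0,x\}\in\mathfrak g$, and repeated brackets give $x^2\in\mathfrak g$.

In both exceptional cases $x^2+y^2\in\mathfrak g$. □

### 3.4 Resolving a mixture

**Proposition 1 (A mixture resolves its sources)** *Let $S$ be resolved, and let $\mathbb K$ contain a polynomial*

$$\Phi=f(z_S)+\sum_{k\notin S}\langle c_k(z_S),z_k\rangle .$$

*Put $T=\{k\notin S:c_k\not\equiv0\}$. Then $S\cup T$ is resolved.*

*Proof.* *Step 1: quadratic channels.* Neither $\mathcal L_\perp$ nor $\Phi$ differentiates in $z_S$, so we treat $z_S$ as a parameter of weight zero. Since $\deg P_k<d$, the symbol of $\mathcal L_\perp$ of weight $2d$ is $\sum_{k\notin S}h_k$, with $h_k$ as in Lemma 5. The symbol of $\Phi$ of weight one is $\sum_k\langle c_k,z_k\rangle$.

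Assign weights to iterated commutators of $\mathcal L_\perp$ and $\Phi$ by the rule of Section 3.3. Those of weight two are polynomials in $\mathbb K$, of degree at most two in $z_\perp$. Symbols on different planes Poisson-commute. The quadratic part of such a polynomial is therefore the sum over $k$ of the same iterated bracket of $h_k$ and $\langle c_k,z_k\rangle$. Planes outside $T$ contribute zero.

By Lemma 5, for each source $k\in T$ of either network, some linear combination $Q^{(k)}$ of these commutators has a quadratic part that is non-degenerate on $E_k$ for some value of $z_S$.

*Step 2: removing the parameter.* Put $Q=\sum_k|\nabla_\perp Q^{(k)}|^2$. This lies in $\mathbb K$ by Lemma 3, because

$$|\nabla_\perp u|^2=\Gamma(u,u)-\tfrac12\Delta_Su^2+u\Delta_Su .$$

The average of $Q$ over a standard Gaussian $z_S$ is $\bar Q(z_\perp)=(e^{\Delta_S/2}Q)(0,z_\perp)$. The exponential series is finite. On polynomials of bounded degree, evaluation at $z_S=0$ is a polynomial in $z_S\cdot\nabla=\frac12\Gamma(|z_S|^2,\cdot)$. Hence $\bar Q\in\mathbb K$. Its Hessian $H$ is constant and block diagonal, positive definite on $E_T$, and zero on the other planes.

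*Step 3: the squared radius.* Move the origin of $E_T$ so that $\nabla\bar Q=Hz_T+v$ with $v\perp E_T$. Set $Q_1=\bar Q$ and $Q_{n+1}=\frac12\Gamma(\bar Q,Q_n)$. Then $Q_n=\frac12\langle H^nz_T,z_T\rangle$ for $n\ge3$. Choose a polynomial divisible by $t^3$ that equals $2$ at every non-zero eigenvalue of $H$ in both networks. The corresponding combination of the $Q_n$ is $|z_T|^2$. So $|z_T|^2$ and $|z_{S\cup T}|^2$ lie in $\mathbb K$.

*Step 4: separating the planes.* By Lemma 4, $W_T\in\mathbb K$. Put $t_k=\gamma_k^2|z_k|^{2d-2}$. Repeated application of $\Gamma(W_T,\cdot)$ to $W_T$, followed by $\Gamma(\Phi,\cdot)$, shows that $\mathbb K$ contains

$$\sum_{k\in T}t_k^n|z_k|^2\qquad\text{and}\qquad\sum_{k\in T}t_k^n\langle c_k(z_S),z_k\rangle,\qquad n\ge1 .$$

At a generic point the $t_k$ are distinct and non-zero, the vectors $z_k$ and $c_k$ span $E_k$, and the coordinates of Lemma 3 have gradients spanning $E_S$.

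The gradients of the first family are non-zero multiples of $(t_k^nz_k)_{k\in T}$. By the Vandermonde determinant, their span contains each radial vector $z_k$. Modulo these vectors and $E_S$, the gradients of the second family are $(t_k^nc_k)_{k\in T}$, so we also obtain each $c_k$. Altogether the gradients span $E_{S\cup T}$. □

The sources are separated in Step 4 by their instantaneous amplitudes. These differ at almost every state even when all parameters coincide, which is why no genericity is needed.

**Proposition 2 (All sources are resolved)** *The set of sources with non-zero loading is resolved. If both networks are of class (A), or both of class (B), the set of all sources is resolved.*

*Proof.* Choose a linear combination $\Phi$ of the $F_j$ that involves every source with non-zero loading, in both networks. Proposition 1 with $S=\emptyset$ gives the first claim and settles class (A).

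In class (B), let $S$ be resolved. The coefficient of $z_l$ in (6) is

$$c_l(z_S)=\sum_{k\in S}A_{kl}^\top\big(g_k|z_k|^{d-1}z_k\big).$$

The summands depend on different variables and vanish at the origin, so they cannot cancel. Thus $c_l\not\equiv0$ exactly when $l$ has a link into $S$. Proposition 1 adds all such sources to $S$, and iteration exhausts both networks. □

## 4 The number of sources

**Theorem 1 (Rank of the Hankel matrix of moments)** *For every visible network of $r$ sources, observed through any number $m\ge1$ of channels, there is an integer $\ell_0$ such that for all $\ell$*

$$\binom{\lfloor\ell/\ell_0\rfloor+2r}{2r}\ \le\ \operatorname{rank}\mathcal H_\ell\ \le\ \binom{(d-1)\ell+2r}{2r}.$$

*In particular,*

$$r=\frac12\lim_{\ell\to\infty}\frac{\log\operatorname{rank}\mathcal H_\ell}{\log\ell}. \tag{8}$$

*Proof.* The column of a word $w$ depends linearly on the polynomial $w1$. Each letter raises the degree by at most $d-1$, which gives the upper bound.

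Apply Section 3 to two copies of the network. By Proposition 2, $\mathbb K$ contains $2r$ functions with independent gradients, so it has transcendence degree $2r$. As $\mathbb K$ is the field of fractions of $\mathcal A$, there are $2r$ algebraically independent polynomials in $\mathcal A$. Each is a combination of words of length at most some $\ell_0$.

Their monomials of degree at most $\ell/\ell_0$ are linearly independent, and are combinations of words of length at most $\ell$. The Gram matrix of these monomials in $L^2(\pi)$ is positive definite and has the form $C^\top\mathcal H_\ell C$. This gives the lower bound. □

**Corollary 1 (The dimension is intrinsic)** *Consider a stationary diffusion in $\mathbb R^n$ with finite moments, polynomial drift, a polynomial and possibly degenerate diffusion matrix, and polynomial outputs. If its outputs have the joint moments of the signal of a visible network of $r$ sources, then $n\ge2r$.*

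*Proof.* Its generator and outputs raise degrees by bounded amounts. As above, $\operatorname{rank}\mathcal H_\ell=O(\ell^n)$. □

**Modes and sources.** Take one channel and uncoupled sources with $P_k=(\lambda_k+i\omega_k)z_k$, where $\lambda_k<0<\omega_k$. Let $\mu$ be the number of distinct poles. Without saturation, every $w1$ is a polynomial in the linear parts of the functions $\mathcal L^nF$. These span at most $2\mu$ dimensions, so the rank is $O(\ell^{2\mu})$ and sees only the modes. With non-zero loadings and any saturation, however weak, the exponent is $2r$.

## 5 Loadings and couplings

### 5.1 Recovery of the network

**Theorem 2 (Identifiability)** *Two visible networks, with the same $d$ and the same number $m\ge1$ of channels, have the same higher cumulants if and only if they are equivalent. Their sensor noises may differ.*

*Proof.* Equivalent networks clearly have the same higher cumulants. For the converse, Lemma 1 lets us assume that the networks have the same $\varphi$. By Theorem 1 they have the same $r$. By Proposition 2 and Lemma 3 they have equally many non-zero loadings. Hence both are of class (A) or both are of class (B), and the set of all sources is resolved. We mark the second network by a tilde.

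*Step 1: a complex isometry.* By Lemmas 3 and 4, the following are virtual channels:

$$u_i,\qquad G_{ij},\qquad \Omega(\partial_i,\partial_j),\qquad V=-\mathcal L_\perp,\qquad F_j,\qquad |z|^2,\qquad W=\sum_k\gamma_k^2|z_k|^{2d}. \tag{9}$$

Write each as a quotient of elements of $\mathcal A$. List all numerators and denominators as polynomial maps $U$ and $\tilde U$ on the two state spaces. Complexify both spaces, extending the inner products bilinearly.

By (5), $U$ and $\tilde U$ satisfy the same polynomial relations. Their images therefore have the same Zariski closure $Y$, an irreducible variety of dimension $2r$. By Chevalley's theorem each image contains a dense Zariski-open subset of $Y$. Choose a smooth point of $Y$ in both images at which the denominators and $\det G$ do not vanish.

Near preimages of this point the $u_i$ are coordinates, so $U$ and $\tilde U$ are local biholomorphisms onto $Y$. The local map $O=\tilde U^{-1}\circ U$ preserves every function in (9). As it preserves the $u_i$ and $G_{ij}$, it preserves the flat bilinear metric and hence is affine. All the identities then extend globally. Since $O$ preserves $|z|^2$, it fixes the origin. So $O$ is a complex orthogonal matrix.

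*Step 2: $O$ permutes the planes.* Write $z_k=(x_k,y_k)$. The Hessian determinant of $W$ is a non-zero multiple of

$$\prod_k\big[(x_k+iy_k)(x_k-iy_k)\big]^{2d-2}.$$

By unique factorization, $O$ matches the linear forms $x_k\pm iy_k$ of the two networks up to scalars. Two such forms have non-zero inner product exactly when they are the two forms of one plane. After relabelling, therefore, $O=\bigoplus_kO_k$.

*Step 3: $O$ is real.* A complex orthogonal $2\times2$ matrix that maps a non-zero real vector to a real vector is real, because the image of the perpendicular vector is then fixed up to sign. Preservation of $F$ gives $O_ka_{jk}=\tilde a_{jk}$. So $O_k$ is real whenever $a_k\ne0$.

In class (B), suppose $O_k$ is real and $l\to k$ is a link. The part of $V$ of degree $d$ in $z_k$ and degree one in $z_l$ is

$$-\big\langle g_k|z_k|^{d-1}z_k,\ A_{kl}z_l\big\rangle .$$

For a suitable real $z_k$ this is a non-zero real linear form in $z_l$. Since $V=\tilde V\circ O$, it is also a real linear form in $O_lz_l$. Hence $O_l$ is real. Following chains of links backwards, we find that all blocks are real.

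*Step 4: the drifts agree.* Identify the two state spaces by $O$. Then $\tilde F=F$, $\tilde\Omega=\Omega$ and $\tilde V=V$. The second equality gives $\tilde b=b+\nabla\chi$ for a real polynomial $\chi$. The third gives

$$\mathcal Le^{\chi}=(\tilde V-V)\,e^{\chi}=0 .$$

Thus $e^{\chi(z(t))}$ is a positive local martingale and converges almost surely. The process visits every ball at arbitrarily large times, so $\chi$ is constant and $\tilde b=b$. □

For linear coupling this is a complete classification within the model. The recording determines the subnetwork upstream of the sensors, and it does not depend on the rest. In particular, one coordinate of one source determines a whole strongly connected network, including its size.

If the loadings are in phase, so that $F_j=\sum_ka_{jk}\operatorname{Re}z_k$ with real $a_{jk}$, Theorem 2 recovers each loading vector up to sign. This is the conclusion of [1, Theorem 3], now for any number of sources with one pole.

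### 5.2 Why the hypotheses are needed

*Saturation.* With $g_k=0$, a one-channel mixture of independent, identical, damped linear sources has the law of a single such source.

*Driving noise.* Without it, identical uncoupled Stuart–Landau sources on their limit cycles are sinusoids of one frequency. Their sum is one sinusoid.

*Visibility.* Zero loadings cannot be combined with arbitrary nonlinear coupling. Take $d=3$, $F=\operatorname{Re}z_1$, $P_1=|z_2|^2$ and $P_2=i\omega z_2$. The second source drives the first, but the law of the process $|z_2|$ does not depend on $\omega$.

## 6 The count from a sampled record

Formula (8) uses derivatives of moments of all orders. We now pass to finitely many statistics of one record sampled at step $\delta$. The reduction to finite data uses analyticity, in the spirit of [19].

### 6.1 A finite window suffices

Let $\vartheta$ collect the real coordinates of $P$, $g$ and the loadings. For fixed $r$, each of the classes (A) and (B) is an open subset of a Euclidean space.

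**Lemma 6 (Analytic dependence and mixing)** *Every parameter $\vartheta_0$ has a complex neighbourhood to which all joint moments of the signal at distinct times extend holomorphically. The extensions are jointly continuous in the parameter and the times. For a real parameter, the covariance of two products of signal samples, each taken at distinct times, decays exponentially with their separation.*

*Proof.* Put $J=\sum_k\gamma_k|z_k|^{d+1}/(d+1)$, using the $\gamma_k$ of $\vartheta_0$. On $L^2(dz)$ consider

$$\widehat{\mathcal L}_\vartheta=e^{-J}\mathcal L_\vartheta e^{J}=\tfrac12\Delta+(b+\nabla J)\cdot\nabla+\tfrac12|\nabla J|^2+\langle b,\nabla J\rangle+\tfrac12\Delta J .$$

Its form is affine in $\vartheta$ and bounded on $\mathcal V=\{f:\nabla f,\ (1+|z|^d)f\in L^2\}$. At $\vartheta_0$ the potential is $-\frac12\sum_k\gamma_k^2|z_k|^{2d}$ plus terms of lower degree. After integration by parts, the first-order term contributes only a potential of degree at most $d-1$ to the real part. Hence

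$$-\operatorname{Re}\langle\widehat{\mathcal L}_\vartheta f,f\rangle\ge c\|f\|_{\mathcal V}^2-C\|f\|_2^2$$

at $\vartheta_0$, and by continuity at nearby complex parameters. We have a holomorphic family of type (B) [23, Ch. VII, §4]. By the contour formula for the semigroup, $e^{\tau\widehat{\mathcal L}_\vartheta}:L^2\to\mathcal V$ is holomorphic in $\vartheta$ and jointly continuous for $\tau>0$.

For real $\vartheta$ this is the conjugated Markov semigroup, since both are limits of the Dirichlet semigroups on large balls. It is compact, has a positive kernel, and fixes $e^{-J}$. By Jentzsch's theorem [24, Ch. V], the eigenvalue $1$ is algebraically simple and strictly dominant. The semigroup therefore converges exponentially to the projection $\Pi_\vartheta f=e^{-J}\int e^Jf\,d\pi$. As a Riesz projection, $\Pi_\vartheta$ is holomorphic near $\vartheta_0$.

A joint moment is the coefficient of $e^{-J}$ in

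$$\Pi_\vartheta\,F_{j_1}e^{\tau_1\widehat{\mathcal L}_\vartheta}F_{j_2}\cdots e^{\tau_{n-1}\widehat{\mathcal L}_\vartheta}F_{j_n}e^{-J}.$$

Each $F_j$ is bounded from $\mathcal V$ to $L^2$, which proves the first two claims. For the third, replace the semigroup across the gap by its difference from $\Pi_\vartheta$. □

Let $\kappa(\vartheta)$ be the vector of higher cumulants of order at most $n_0$ within a window of $L$ samples, that is, within one column of the block-Hankel matrix of [1]. From a record of $N$ samples, estimate the moments by averaging over the columns, and let $\widehat\kappa$ be the resulting cumulants. Put

$$v_N=\frac1N\Big(1+\sum_{n=0}^{N-1}\big\|\operatorname{Cov}(\eta(0),\eta(n\delta))\big\|\Big).$$

Then $v_N\to0$ if the background correlations tend to zero, and $v_N=O(1/N)$ if they are summable.

**Theorem 3 (Count from one record)** *Let $\mathcal C$ be a compact family of networks of bounded size, all of class (A) or all of class (B). There are $n_0$, $T_0$ and $\delta_0>0$ such that the following holds for every fixed $\delta\le\delta_0$ and $L$ with $(L-1)\delta\ge T_0$.*

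*(a) Two networks in $\mathcal C$ with the same $\kappa$ are equivalent.*

*(b) Let the true network $\vartheta$ lie in $\mathcal C$, and suppose $v_N\to0$. Let $\widehat\vartheta$ minimize $\|\widehat\kappa-\kappa(\cdot)\|$ over $\mathcal C$, and let $\widehat r$ be its number of sources. Then $\mathbb P(\widehat r\ne r)=O(v_N)$.*

*(c) In the setting of (b), on the event $\widehat r=r$, the distance from $\widehat\vartheta$ to the equivalence class of $\vartheta$ is $O_{\mathbb P}(v_N^{\alpha/2})$ for some $\alpha>0$. For Lebesgue-almost every $\vartheta$ one can take $\alpha=1$.*

Compactness bounds the coefficients, and keeps the saturation and the visibility away from zero. It does not require any separation between the sources.

*Proof.* (a) Fix a point of $\mathcal C\times\mathcal C$. For each higher cumulant, at arbitrary real times, let $f(\vartheta,\tilde\vartheta)$ be the difference of its values in the two networks. By Lemma 6 all these functions are holomorphic on one neighbourhood of the point. The ring of holomorphic germs is Noetherian, so finitely many of them, $f_1,\dots,f_s$, generate the same ideal as the whole family.

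We use division with bounds [25, Ch. II, §D]. It provides an arbitrarily small compact complex neighbourhood $Z$ and a constant $C$ with the following property. Every $f$ holomorphic near $Z$ whose germ lies in the ideal can be written on $Z$ as $\sum_ih_if_i$, with $\sup_Z|h_i|\le C\sup_Z|f|$.

Round the times in $f_i$ to the grid $\delta\mathbb Z$, obtaining $f_i^\delta$. For small $\delta$ the times remain distinct, so $f_i^\delta$ lies in the ideal. Also $f_i^\delta\to f_i$ uniformly on $Z$. Dividing the differences, we obtain for all small $\delta$

$$\sum_i|f_i^\delta-f_i|\le\tfrac12\sum_i|f_i|\quad\text{on }Z .$$

Wherever all $f_i^\delta$ vanish, so do all $f_i$, and hence all differences of higher cumulants. Theorem 2 then gives equivalence. Covering $\mathcal C\times\mathcal C$ by finitely many such neighbourhoods yields $n_0$, $T_0$ and $\delta_0$.

(b) Expand a product of samples at distinct times. Each term is a product of three independent square-integrable factors, coming from the signal, from $\eta$ and from $\zeta$. Consider two disjoint windows $n$ steps apart.

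- The covariances of the signal factors decay exponentially in $n$, by Lemma 6.
- Those of the Gaussian factors are at most $C\max_{|n'-n|<L}\|\operatorname{Cov}(\eta(0),\eta(n'\delta))\|$, by Wick's formula.
- Those of the white factors vanish.

Each empirical moment is therefore unbiased with variance $O(v_N)$. By minimality,

$$\|\kappa(\widehat\vartheta)-\kappa(\vartheta)\|\le2\|\widehat\kappa-\kappa(\vartheta)\|. \tag{10}$$

By (a), networks of different sizes have disjoint compact images under $\kappa$. Chebyshev's inequality now proves (b).

(c) Choose the constants in (a) for a compact neighbourhood of $\mathcal C$ within its class. Near $\mathcal C$, the zeros of the analytic map $\kappa(\cdot)-\kappa(\vartheta)$ are then equivalent to $\vartheta$. By the Łojasiewicz inequality [26], the distance to this zero set is locally at most $C\|\kappa(\cdot)-\kappa(\vartheta)\|^\alpha$. Compactness and (10) give the rate.

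The differential of $\kappa$ has its maximal rank outside a proper analytic subset of the parameter space. Equivalences are diffeomorphisms of that space which preserve $\kappa$, so maximal rank at $\vartheta$ implies maximal rank on its whole equivalence class. The constant rank theorem then gives $\alpha=1$. □

Some bound on $\delta$ is unavoidable. For a single Stuart–Landau source, the frequencies $\omega$ and $\omega+2\pi/\delta$ give the same sampled law.

### 6.2 The cost of a shared pole

The next proof combines moment matching, as used in [20], with Nummelin's splitting [21].

**Proposition 3 (Lower bound)** *Fix $r\ge2$, $\delta>0$ and one Stuart–Landau source with $d=3$. There are two one-channel mixtures, of $r$ and of $r-1$ independent copies of it with positive loadings, whose joint moments of order less than $2r$ all agree. In white Gaussian sensor noise of variance $\sigma^2$, the squared Hellinger distance between their records of length $N$ is at most $CN\sigma^{-4r}$, with $C$ independent of $N$ and $\sigma$. Hence no test separates them when $N=o(\sigma^{4r})$.*

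*Proof.* *Matching the moments.* Let the numbers $\tilde a_k^2$ be the roots of $t(t-1)\cdots(t-r+1)$. Perturb the constant term so that all roots become positive, and call the new roots $a_k^2$. The first $r-1$ elementary symmetric polynomials of the two lists agree.

Suppose processes $s_1,\dots,s_r$ are exchangeable and their joint law is invariant under individual sign changes. Then every moment of $\sum_ka_ks_k$ of order less than $2r$ is a symmetric polynomial of degree less than $r$ in the $a_k^2$. It is therefore the same for $a$ and $\tilde a$. Taking $s_k=\operatorname{Re}z_k$ proves the first claim.

*Independent blocks.* For one source, $f=e^{c|z|^2}$ satisfies $\mathcal Lf\le C-c'f\log^2f$. By Jensen's inequality and comparison with the corresponding differential equation, $\mathbb E_zf(z(t))$ is bounded uniformly in the starting point for each $t>0$. Together with positivity of the transition density, this shows that the one-step kernel dominates $\epsilon$ times the uniform law on the unit disc, for some $\epsilon\in(0,1)$.

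So at each step we may restart each source from this law with probability $\epsilon$, independently, and otherwise use the residual kernel. Reveal the times at which all $r$ sources restart. This can only increase the Hellinger distance. Given these times, the record splits into independent blocks, and within a block the sources remain exchangeable and sign-symmetric.

The two signal vectors $Y,\tilde Y$ of a block of length $n$ thus have mean zero and equal moments below order $2r$. The uniform bound above also holds for the restart law and the residual kernel. By convexity, $\mathbb Ee^{|Y|^2/n}\le C_0$, and likewise for $\tilde Y$.

*One block.* Let $\Lambda,\tilde\Lambda$ be the likelihood ratios of the block against pure noise. For $n\le\sigma^2$, Gaussian integration gives

$$\|\Lambda-\tilde\Lambda\|_2^2=\sum_{j\ge2r}\frac{\|\mathbb EY^{\otimes j}-\mathbb E\tilde Y^{\otimes j}\|^2}{j!\,\sigma^{2j}}\le4C_0\Big(\frac n{\sigma^2}\Big)^{2r}.$$

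By Jensen's inequality, $\tilde\Lambda\ge\exp(-\mathbb E|\tilde Y|^2/2\sigma^2)\ge C_0^{-1/2}$. The $\chi^2$-divergence, and hence the squared Hellinger distance, is at most $C(n/\sigma^2)^{2r}$. For $n>\sigma^2$ the Hellinger bound is trivial.

Squared Hellinger distance is subadditive over independent blocks. There are at most $N$ blocks, and their lengths have geometric tails. Summing and averaging over the revealed times gives $CN\sigma^{-4r}$. □

## 7 Discussion

For sums of damped sinusoids, a Hankel rank counts modes [1]. For visible noise-driven networks of Stuart–Landau type, the growth of a Hankel rank counts physical sources. Twice that count is the least dimension of any polynomial diffusion that produces the signal. Shared poles, collinear loadings and a Gaussian background do not obstruct the count, and with linear coupling neither do sources that reach the sensors only through other sources. The same data determine the loadings that a localization method takes as input.

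The results have limits. The sources are planar, stationary and polynomial, with rotation-equivariant leading terms of a common degree. Their driving noises are independent and isotropic, and there are no delays. Theorem 2 compares networks within this class; only the dimension bound of Corollary 1 applies to a wider one. The constants $n_0$, $T_0$ and $\delta_0$ come from a compactness argument and are not explicit. We give no efficient algorithm for the minimization in Theorem 3 and report no numerical experiments.

Proposition 3 shows that many identical sources in one noisy channel can be costly to count by any method. It remains open how far additional channels or separated poles reduce this cost.
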